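# Federated Learning over Arbitrarily Time-Varying Uplinks: A Cut-Set Formula and a Near-Optimal Causal Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio resources in wireless federated learning (FL) are usually allocated by optimizing a convergence bound for one particular algorithm. We determine, up to logarithmic factors, what the best algorithm and the best allocation can achieve together. The uplink is an arbitrary sequence of convex rate regions, with no stationarity or independence assumed. We define a cut-set quantity $\Lambda(t)$ of its first $t$ slots. For $L$-smooth nonconvex losses in high dimension with initial gap $\Delta$, the optimal worst-case squared gradient norm is $\tilde\Theta(L\Delta/\Lambda(t))$. The converse covers protocols that know the future channel, allocate according to the data, and use arbitrary codes and local updates. The matching algorithm sees only the current channel and schedules without looking at the data. Channel prediction therefore improves the guarantee by at most logarithmic factors, on every channel trace. We evaluate the formula in two cases. On a static uplink, weighted $\alpha$-fair allocation is near-optimal for $\alpha=3$, and every other $\alpha>0$ can lose a power of the number of devices. Under Rayleigh block fading, training time grows as the square root of the coherence time between two explicit thresholds, and diversity order two removes this penalty.

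## I. Introduction

Federated learning over a wireless network couples two decisions. The learning algorithm decides what the devices report. The radio scheduler decides how many bits each device may send in the current channel state. The usual way to connect them is to prove a convergence bound for one algorithm and allocate resources to make that bound small.

The work of Wang, Xu, You, Shao and Quek [1] is a clear example. Their FedQVR algorithm combines quantization with variance reduction and converges without any assumption of data similarity. Its bound depends on the coarsest quantizer in use. Their FedQVR-E therefore divides the bandwidth in each round by maximizing an $\alpha$-fair utility of the bit counts, with $\alpha=1/2$ in the experiments, and drops devices in deep fade. No convergence guarantee is given for this rule. The authors point to a tension between fairness and efficiency, and suggest predictive resource management for rapidly changing channels.

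This leaves three questions. Which property of a time-varying uplink governs the speed of training? Which allocation attains that speed? How much can be gained by predicting the channel? Answering them requires a converse that covers all algorithms and all schedulers at once.

### A. Contributions

- We define the *learning capacity* $\Lambda(t)$ of a channel trace, using only the sum rates of coalitions of devices. It determines the optimal accuracy after $t$ slots up to logarithmic factors (Theorems 1 and 2). These factors do not depend on the number of devices or on the trace.
- We give a causal algorithm, FedCut, that attains this accuracy. In each slot it maximizes the number of outstanding bits delivered. Whenever it is slow, the devices it is waiting for certify that every other protocol is slow as well.
- For a static uplink, we show that the right fairness exponent is $\alpha=3$ (Theorem 3).
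- For frequency-division access with block fading, we find how the training time depends on the coherence time (Theorem 4). Neither the ergodic nor the delay-limited capacity predicts the answer.

**Synopsis:** Section II reviews related work, and Section III gives the model and defines $\Lambda$. Section IV presents the algorithm and the main theorems. Section V treats static and fading uplinks, and Section VI concludes. The longer proofs are in the supplementary materials.

## II. Related works

**Resource allocation in FL:** The designs in [1]–[4] optimize a bound, or a surrogate for a bound, of a fixed algorithm. The $\alpha$-fair utilities come from [5]. Matching rates and an optimal bit allocation are obtained in [6] for a distillation problem with fixed budgets. Coherence times are studied in [7] for a particular over-the-air scheme. These works give no converse for nonconvex training over a time-varying uplink.

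**Compressed FL and lower bounds:** MARINA [8] and DASHA-PP [9] give variance-reduced upper bounds for identical, stationary links. The lower bounds in [10]–[12] restrict the algorithm or the compressor. The closest is [12], which treats fixed bandwidth graphs, zero-respecting algorithms and data-independent sparsifiers, and leaves general compressors and algorithms open. Arbitrary time variation of *computation* speed is characterized in [13]. Converses for arbitrary codes are proved in [14], [15], mainly for convex problems on fixed channels.

**Techniques:** Our outer loop uses known ideas: normalized steps with gradient differences [16], arranged in a binary tree [17], [18]. The greedy scheduler is related to max-weight scheduling [19] and greedy online allocation [20]. The hard losses build on the hidden chain of [21] and on the smoothed indicator of the last active link in [22]. The information bound rests on an inequality of Bobkov and Chistyakov [23].

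## III. System Model and Problem Formulation

Logarithms are base two. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Federated learning

There are $N$ devices with weights $p_i>0$ summing to one. Write $p(S)=\sum_{i\in S}p_i$ and $p_{\min}=\min_i p_i$. The objective is $f=\sum_i p_if_i$ on $\mathbb R^d$.

**Assumption 1.** Each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|^2\le 2L\Delta$ for all $i$.

The last condition holds, for example, if each $f_i$ has initial gap at most $\Delta$. No other similarity between the losses is assumed. A protocol *attains accuracy* $\epsilon$ if, for all such losses, its output satisfies $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. We put
$$T=L\Delta/\epsilon^2$$
and assume $T\ge4$. The accuracy parameter of [1] is our $\epsilon^2$.

### B. Uplink and protocols

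A *trace* is a sequence $\mathcal C_1,\mathcal C_2,\ldots$ of nonempty, compact, convex, downward-closed subsets of $\mathbb R_+^N$. The set $\mathcal C_s$ contains the vectors of bit counts deliverable in slot $s$. For the frequency-division (FDMA) uplink of [1], with deadline $\tau$, bandwidth $W$, powers $P_i$, noise density $N_0$ and power gains $X_i^s$,
$$\mathcal C_s=\Big\{b\ge0:\ b_i\le\tau W_i\log\Big(1+\frac{P_iX_i^s}{W_iN_0}\Big)\text{ for some }W_i\ge0,\ \sum_iW_i\le W\Big\}.\tag{1}$$
Time-division regions and multiple-access capacity regions are also covered.

Each slot has three steps.

1. The server chooses $b^s\in\mathcal C_s$ and broadcasts any message. As in [1], the downlink is free.
2. Each device queries values and gradients of its own loss at adaptively chosen points.
3. The devices send bits, so that device $i$ has sent $\lfloor b_i^1+\dots+b_i^s\rfloor$ bits in total.

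Every decision may be an arbitrary function of what the party has seen and of shared randomness. The server produces its output after slot $t$. We write $Q\ge1$ for a bound on the total number of queries. A protocol may depend on the whole trace. It is *causal* if in slot $s$ it uses only $\mathcal C_1,\ldots,\mathcal C_s$.

### C. Coalitions and the learning capacity

For a set $S$ of devices and a set $I$ of slots, let
$$h_I(S)=\sum_{s\in I}\ \max_{b\in\mathcal C_s}\sum_{i\in S}b_i .$$
A *window* is a nonempty interval $I$ of slots, and $I^-$ denotes $I$ without its last slot.

**Definition 1.** A set $S$ is a $(k,\mu)$-*coalition* if it can be partitioned into $k\ge1$ groups, each of weight at least $\mu>0$. Its *price* is $1/(\mu\sqrt k)$. It *blocks* a window $I$ if $h_{I^-}(S)\le kd$. Let $\operatorname{price}(I)$ be the least price of a coalition that blocks $I$, or $\infty$ if there is none. The *learning capacity* is
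$$\Lambda(t)=\min\Big\{\sum_m\operatorname{price}(I_m):\ \text{the windows }I_1,I_2,\ldots\text{ partition }\{1,\ldots,t\}\Big\}.\tag{2}$$

The intuition is as follows. A blocking coalition cannot deliver more than one bit per coordinate per group. If the model moves a distance $x$, the unreported gradient changes of its groups can add up to $Lx\mu\sqrt k$. So the model can safely move only about $(\epsilon/L)\operatorname{price}(I)$ during the window.

Since $k\mu\le1$, every price is at least one. A single slot has price exactly one, so $1\le\Lambda(t)\le t$. Shrinking a window cannot raise its price.

**Lemma 1.** For any window $I$, set $S$ and $u>0$, the window $I$ can be partitioned into at most $1+h_{I^-}(S)/u$ windows $I'$ with $h_{I'^-}(S)\le u$.

*Proof.* Scan $I$, and close the current window $I'$ as soon as $h_{I'}(S)>u$. Every window except the last lies in $I^-$ and has $h_{I'}(S)>u$. ∎

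## IV. Proposed FedCut Algorithm and Its Theoretical Analysis

### A. Algorithm development

We use two standard unbiased quantizers, of the types in [24], [25].

**Lemma 2.** For every $a>0$ there is an unbiased fixed-length quantizer $\mathcal Q_a$ on the unit ball of $\mathbb R^d$ with the following properties.

- If $a<1$, it uses $\lceil2ad\rceil$ bits and has mean squared error at most $1/a$.
- If $a\ge1$, it uses $\lceil d\log(16a)\rceil$ bits and has mean squared error at most $1/a^2$.

Algorithm 1 estimates a weighted average. It works in phases, and devices that fail to report in one phase are asked for a coarser description in the next.

> **Algorithm 1: $\mathrm{Agg}(x_1,\ldots,x_N;\lambda)$**, for $\|x_i\|\le1$ and $0<\lambda\le1/2$
>
> Set $U=\{1,\ldots,N\}$, $\hat z=0$ and $\ell_0=\lceil\log(1/\lambda)\rceil$. For $\ell=\ell_0,\ell_0-1,\ldots,0$:
>
> 1. Set $k=4^\ell$, $\mu=\lambda2^{-\ell}$ and $q_i=\min\{1,p_i/\mu\}$.
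> 2. Each $i\in U$ discards any unfinished message and draws a fresh $\hat x_i=\mathcal Q_{p_i/\mu}(x_i)$. Its backlog $B_i$ is the length of this message. Devices outside $U$ have $B_i=0$.
> 3. While $q(U):=\sum_{i\in U}q_i\ge2k-1$, use the next slot $s$ as follows. Choose
> $$b\in\arg\max\Big\{\sum_ib_i:\ b\in\mathcal C_s,\ b_i\le B_i\text{ for all }i\Big\},\tag{3}$$
> and subtract $b_i$ from $B_i$. Remove from $U$ each device whose backlog reaches zero, and add its $p_i\hat x_i$ to $\hat z$.
>
> Return $\hat z$.

Problem (3) is a convex program. It takes the place of the per-round allocation problem in [1]. The resulting schedule depends on the trace and the weights, but not on the inputs or on the quantizer randomness.

> **Algorithm 2: FedCut**
>
> Set $\theta^0=0$, $\eta=\epsilon/(20L)$, $J=\lceil\log(400T)\rceil$, $D_j=L\eta2^j$ and $\lambda_j=2^{-j}/(10J^{3/2})$. For $r=0,\ldots,2^J-1$:
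>
> 1. If $r=0$, set $g^0=D_J\,\mathrm{Agg}\big((\nabla f_i(0)/D_J)_i;\lambda_J\big)$.
> 2. If $r>0$, let $2^j$ be the largest power of two dividing $r$, let $r'=r-2^j$, and set
> $$g^r=g^{r'}+D_j\,\mathrm{Agg}\Big(\big((\nabla f_i(\theta^r)-\nabla f_i(\theta^{r'}))/D_j\big)_i;\lambda_j\Big).$$
> 3. Set $\theta^{r+1}=\theta^r-\eta g^r/\|g^r\|$, with no move if $g^r=0$.
>
> Output one of $\theta^0,\ldots,\theta^{2^J-1}$, chosen uniformly.

### B. Delays of the scheduler are certified by cuts

FedCut never computes $\Lambda$. The next lemma shows that its execution produces a partition as in (2).

**Lemma 3.** Let $d\ge1/p_{\min}$. On every trace, Algorithm 1 has the following properties.

(a) If it terminates, then $\mathbb E\|\hat z-\sum_ip_ix_i\|^2\le17\ell_0\lambda^2$.

(b) Every finite initial segment of the slots it uses can be partitioned into windows of total price at most $114\ell_0^2/\lambda$.

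### C. Convergence analysis

**Theorem 1 (achievability).** Let $d\ge1/p_{\min}$. On every trace with
$$\Lambda(t)\ge C\,T\log^{9/2}T,$$
FedCut stops within $t$ slots and attains accuracy $\epsilon$. It is causal, and each device evaluates at most $800T$ gradients.

**Theorem 2 (converse).** Let $\max_ip_i\le2/3$ and
$$d\ge C\,(T+1/p_{\min})\log(QT).\tag{4}$$
On every trace with
$$\Lambda(t)\le c\,T/\log T,$$
no protocol with at most $Q$ queries attains accuracy $\epsilon$ within $t$ slots, even if it knows the trace in advance.

**Corollary 1 (value of prediction).** Assume $\max_ip_i\le2/3$ and (4). If some protocol with at most $Q$ queries attains accuracy $\epsilon$ in $t$ slots on a trace, then FedCut attains accuracy $C\epsilon\log^{11/4}T$ in the same $t$ slots.

*Proof.* Theorem 2 gives $\Lambda(t)>cT/\log T$. Apply Theorem 1 with $T'=c'T/\log^{11/2}T$ for a small constant $c'$. If $T'<4$, the initial point already has the stated accuracy. ∎

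**Remark 1.** Condition (4) allows $Q$ to be exponential in $d/(T+1/p_{\min})$. Thus no feasible amount of local updating, heterogeneous or not, overcomes the cut-set bound in the worst case.

**Remark 2.** Theorem 1 extends to unbiased stochastic gradients of variance $\sigma^2$. Use mini-batches of size $n_b=\lceil C\sigma^2J^2/\epsilon^2\rceil$ and project the inputs of Algorithm 1 onto the unit ball. Projection is nonexpansive, so the expected error of $g^r$ grows by at most $2(J+1)\sigma/\sqrt{n_b}\le L\eta$. The bound (7) below becomes $11\epsilon/40<\epsilon/3$, and the schedule is unchanged.

**Remark 3.** These results concern guarantees that hold on the given trace for all admissible losses. If success is instead averaged over a random trace, a protocol may treat the devices it hears as a random sample of the others, as in [9]. For some channel laws this helps. Theorem 4 shows that it does not help for the fading laws considered there.

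## V. Consequences for Radio Resource Allocation

Exhibiting coalitions bounds $\Lambda$ from above. Exhibiting an allocation bounds it from below.

**Lemma 4.** Let $b^s\in\mathcal C_s$, and suppose that $v_i=d^{-1}\sum_{s\in I^-}b_i^s>0$ for all $i$. Then
$$\operatorname{price}(I)^{-2}\le12\sum_i\frac{p_i^2}{v_i(1+v_i)}.\tag{5}$$
In particular, if a rate vector $R$ is feasible throughout a window $I$ with $|I|\le K\le\infty$, then
$$\operatorname{price}(I)\ge\frac{|I|}{1+4d\sqrt{U_K(R)}},\qquad U_K(R)=\sum_i\frac{p_i^2}{R_i(R_i+d/K)}.\tag{6}$$

*Proof.* A blocking $(k,\mu)$-coalition $S$ has $\sum_{i\in S}v_i\le k$. So at least $k/2$ of its groups $G$ satisfy $\sum_{i\in G}v_i\le2$. By Cauchy–Schwarz, each such group contributes at least $\mu^2/6$ to the sum in (5). This proves (5). For (6), take $v_i=(|I|-1)R_i/d$ and combine (5) with $\operatorname{price}(I)\ge1$. ∎

### A. Static uplinks

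**Theorem 3.** Let $\mathcal C_s=\mathcal C$ for all $s$. Suppose that $V=\min_{R\in\mathcal C}\sum_ip_i^2/R_i^2$ is finite, with minimizer $R^*$. Then
$$\frac{\Lambda(t)}t\ge\frac1{1+4d\sqrt V}\quad\text{for all }t,\qquad\limsup_{t\to\infty}\frac{\Lambda(t)}t\le\frac{C\log^3(2/p_{\min})}{1+d\sqrt V}.$$
The first bound also holds when the allocation is frozen at $R^*$.

The vector $R^*$ is the $\alpha$-fair allocation with $\alpha=3$ and weights $p_i^2$. Hence this fixed allocation is within logarithmic factors of every adaptive, data-aware scheduler.

**Remark 4.** No other exponent has this property. Applying Theorem 3 to the box $\{0\le b\le R\}$ shows that a frozen allocation $R$ costs $1+d(\sum_ip_i^2/R_i^2)^{1/2}$ slots per unit of $\Lambda$, up to logarithms.

Take $p_i=1/N$ and $\mathcal C=\{b\ge0:\sum_ic_ib_i\le d\}$, with $c_1=N^{3/2}$ and all other $c_i=1$. The $\alpha$-fair allocation is $R_i=d\,c_i^{-1/\alpha}/\sum_jc_j^{1-1/\alpha}$. Substitution gives a cost of order
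$$\sqrt N\cdot N^{|1-3/\alpha|/2}.$$
On this time-division uplink, max-min fairness loses a factor $\sqrt N$, and $\alpha=1/2$ loses a factor $N^{5/2}$.

### B. Block fading

Consider (1) with $N\ge2$, $p_i=1/N$, $P_i=P$ and $W\ge NP/N_0$. The gains are constant on blocks of $K$ slots and are independent across blocks and devices. They have the Gamma law of mean one and shape $\nu\in[1,2]$. Here $\nu=1$ is Rayleigh fading, and $\nu=2$ is two-branch diversity at the same mean gain. Define
$$b_0=\frac{\tau P}{N_0},\qquad\kappa=\frac{Kb_0}d,\qquad\bar\kappa=\min\{\max\{\kappa,1\},N^{1/\nu}\},\qquad\Gamma=1+\frac{d}{b_0\sqrt N}\,\bar\kappa^{\,1-\nu/2}.$$

**Theorem 4.** Let $t\ge C(K+d/b_0)$ be a multiple of $K$.

(a) With probability at least $0.9$,
$$\frac{c\,t}{\Gamma\log^{3/2}(Nt)}\le\Lambda(t)\le\frac{C\,t}\Gamma.$$

(b) If (4) holds and $t\le c\,\Gamma T/\log T$, then no protocol with at most $Q$ queries attains accuracy $\epsilon$ in $t$ slots. This holds when the losses are fixed before the fading is drawn and the success probability is averaged over the fading.

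The optimal training time is therefore $\tilde\Theta(\Gamma T)$ slots, once $T$ is large enough for this time to satisfy the condition on $t$. For Rayleigh fading,
$$\Gamma-1=\begin{cases}d/(b_0\sqrt N),&K\le d/b_0,\\[2pt] \sqrt{Kd/(b_0N)},&d/b_0\le K\le Nd/b_0,\\[2pt] d/b_0,&K\ge Nd/b_0.\end{cases}$$
For $\nu=2$, $\Gamma$ does not depend on $K$. By comparison, the ergodic rate region does not depend on $K$ for either law, and the delay-limited capacity under the per-slot power constraint is zero for both.

## VI. Conclusion

A cut-set quantity determines, up to logarithmic factors, the accuracy that nonconvex FL can guarantee over an arbitrary digital uplink in high dimension. A causal greedy scheduler attains it. The formula identifies the fairness exponent for static links and the cost of slow fading.

We have not determined which logarithmic factors are necessary. The converse assumes that devices access their losses through queries. Analog aggregation and a costly downlink are outside the model.

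# Supplementary Materials

## VII. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $a<1$. Draw a shared $\xi\sim\mathcal N(0,I_d)$, send a random sign $\varsigma$ with mean $\|x\|\operatorname{sign}\langle\xi,x\rangle$, and decode $\sqrt{\pi/2}\,\varsigma\xi$. This estimate has mean $x$ and second moment $\pi d/2$. The average of $\lceil2ad\rceil$ independent copies has variance at most $1/a$.

Let $a\ge1$. Round each coordinate without bias to a neighboring multiple of $2/(a\sqrt d)$. The total variance is at most $1/a^2$. The resulting integer vector has $\ell_1$-norm at most $ad/2+d\le3ad/2$. There are at most $2^d\binom{\lfloor3ad/2\rfloor+d}{d}\le(16a)^d$ such vectors. ∎

**Proof of Lemma 3.** At the start of every phase, $q(U)\le8k$. In the first phase this holds because $q(U)\le1/\mu\le4^{\ell_0}$. In later phases it follows from the stopping rule of the previous phase, since doubling $\mu$ cannot increase any $q_i$.

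(a) A device that finishes in a phase contributes an unbiased term of variance at most $\mu^2q_i$. Each phase therefore contributes variance at most $8k\mu^2=8\lambda^2$. The schedule does not depend on the quantizers, so these variances add.

The last phase has $\mu=\lambda$ and ends with $q(U)<1$, which implies $p(U)<\lambda$. The omitted devices cause a bias of norm at most $\lambda$. The mean squared error is thus at most $(8(\ell_0+1)+1)\lambda^2\le17\ell_0\lambda^2$.

(b) Let $I$ be a finite initial segment of the slots of one phase. Let $S$ be the set $U$ just before the last slot of $I$, so that $q(S)\ge2k-1$.

Form $k-1$ groups from $S$ by adding devices to each until its $q$-sum reaches one. Each such sum is below two, so the remaining devices have $q$-sum at least one and form a $k$th group. Since $p_i\ge\mu q_i$, the set $S$ is a $(k,\mu)$-coalition. Its price is $1/\lambda$.

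Fix $s\in I^-$ and let $b$ be the allocation chosen in (3). Let $b'\in\mathcal C_s$ be supported on $S$ and attain $h_{\{s\}}(S)$. Every member of $S$ still has positive backlog after slot $s$. Hence $(1-\gamma)b+\gamma b'$ is feasible in (3) for small $\gamma>0$. Optimality of $b$ gives
$$h_{\{s\}}(S)\le\sum_ib_i.$$
So $h_{I^-}(S)$ is at most the total backlog at the start of the phase.

Since $1/d\le p_i/\mu\le4^{\ell_0}$, Lemma 2 bounds the message of device $i$ by $7\ell_0dq_i$ bits. Therefore $h_{I^-}(S)\le56\ell_0kd$. By Lemma 1 with $u=kd$, the segment $I$ splits into at most $57\ell_0$ windows blocked by $S$. There are $\ell_0+1\le2\ell_0$ phases, which proves (b). ∎

## VIII. Proof of Theorem 1

Each step has length at most $\eta$, and $\sqrt{2L\Delta}=20L\eta\sqrt{2T}\le D_J$. Hence all inputs to Algorithm 1 lie in the unit ball. Since $J\ge11$, every call has $\ell_0\le2J$.

*Time.* There are at most $2^{J-j}$ calls at level $j\in\{0,\ldots,J\}$. By Lemma 3(b), every finite initial segment of the slots used by FedCut has a partition of total price at most
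$$\sum_{j=0}^J2^{J-j}\cdot\frac{114(2J)^2}{\lambda_j}\le C\,T\log^{9/2}T.$$
If $\Lambda(t)$ exceeds this bound, FedCut cannot use all of the first $t$ slots, so it has stopped.

*Accuracy.* Condition on the past. By Lemma 3(a), a rescaled call at level $j$ has expected error at most $D_j\sqrt{34J}\,\lambda_j\le0.6L\eta/J$. The vector $g^r$ is a sum of at most $J+1$ rescaled calls, whose exact values telescope to $\nabla f(\theta^r)$. Thus $e^r=g^r-\nabla f(\theta^r)$ satisfies $\mathbb E\|e^r\|\le L\eta$.

Smoothness gives
$$f(\theta^{r+1})\le f(\theta^r)-\eta\|\nabla f(\theta^r)\|+2\eta\|e^r\|+L\eta^2/2,$$
and this also holds when $g^r=0$. Summing over $r$ yields
$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac\Delta{\eta2^J}+2L\eta+\frac{L\eta}2\le\frac{7\epsilon}{40}.\tag{7}$$
Markov's inequality completes the proof. ∎

## IX. Proof of Theorem 2

### A. Proof outline

We build a chain of hidden vectors, all of which must be discovered before a stationary point can be found. Each window of a near-optimal partition corresponds to one link of the chain. To pass that link, a device outside the blocking coalition must query near a sum of random vectors held inside it. The coalition cannot convey this sum within the window.

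The length of a link is proportional to the price of its coalition. Auxiliary links interpolate between different lengths, which keeps every local loss smooth.

### B. Construction

Let $n=\lfloor d/(4\log T)\rfloor$ and $n_0=\lceil C_1\log(QT)\rceil$, where $C_1$ is a large constant. By (4), we may assume $n\ge C_1(N+\log(QT))$ and $Tn_0\le d/2$.

**Windows.** Take an optimal partition in (2). Apply Lemma 1 to each window and its coalition with $u=kn/2$. Keeping the same coalition on each piece multiplies the total price by at most $1+2d/n\le C\log T$.

Since $\max_ip_i\le2/3$, the devices can be split into two parts, each of weight between $1/3$ and $2/3$. For any $(k,\mu)$-coalition, one of the parts meets at least $\lceil k/2\rceil$ of its groups in weight at least $\mu/2$. Keep $\lceil k/2\rceil$ such intersections. Then decrease $\mu$ so that the price is a power of two.

We obtain consecutive windows $I_1,\ldots,I_M$ covering $\{1,\ldots,t\}$ and $(k_m,\mu_m)$-coalitions $S_m$ such that
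$$p(S_m)\le\tfrac23,\qquad h_{I_m^-}(S_m)\le k_mn,\qquad\sum_m\frac1{\mu_m\sqrt{k_m}}\le C\Lambda(t)\log T.\tag{8}$$

**Links.** For a window whose coalition has price $\rho$, create links with radii $1,2,4,\ldots,\rho,\ldots,4,2,1$. The middle link is *active* and the others are *idle*. Concatenate these lists in order, and add an idle link of radius one at each end.

Call the radii $\rho_1,\ldots,\rho_E$. Adjacent radii differ by a factor of at most two. By (8) and the hypothesis of the theorem,
$$E\le\sum_l\rho_l\le c_1T,\tag{9}$$
where the constant $c_1\le1$ is as small as we wish.

**Random data.** All draws below are independent. Each link $l$ has a uniform unit vector $u_l\in\mathbb R^{n_0}$.

For an active link with $(k,\mu)$-coalition $S$, draw $\xi_G\sim\mathcal N(0,I_n/(4n))$ for each group $G$. Set $x_{i,l}=\mu\xi_G/p(G)$ for $i\in G$, and $x_{i,l}=0$ for $i\notin S$. Let $V_l$ be the complement of $S$. For an idle link, set all $x_{i,l}=0$ and let $V_l$ contain every device.

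In both cases $p(V_l)\ge1/3$. Define
$$z_l=\rho_l\sum_ip_ix_{i,l}.$$
For an active link, $z_l=k^{-1/2}\sum_G\xi_G$. Call the data *regular* if all $x_{i,l}$ and $z_l$ have norm at most one. Since $\Pr(\chi^2_n>4n)\le e^{-0.8n}$, regularity fails with probability at most $T(N+1)e^{-0.8n}$.

**Cutoffs.** Put $\delta=1/50$. Fix smooth, radially nonincreasing functions that are constant near the origin and whose profiles do not depend on the dimension:

- $\beta$ takes values in $[0,1]$, equals $1$ for $\|v\|\le\delta/2$, and vanishes for $\|v\|\ge\delta$.
- $\vartheta$ takes values in $[0,\pi/2]$, equals $\pi/2$ for $\|v\|\le1/8$, and vanishes for $\|v\|\ge1/4$.
- $\psi$ takes values in $[0,1]$, has $\|\nabla\psi\|\ge1$ for $1/8\le\|v\|\le1/4$, and vanishes for $\|v\|\ge1/2$.

Also let $\phi(v)=\chi(\|v\|/6)v$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Then $\|\phi\|\le12$ and $\|D\phi\|\le5$, and $\phi(v)=v$ for $\|v\|\le6$.

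**Losses.** The variable consists of one block $y_l\in\mathbb R^{n_0}$ for each link and one block $w_\rho\in\mathbb R^n$ for each distinct radius. There are at most $2\log T$ distinct radii, so these blocks fit in $\mathbb R^d$. Remaining coordinates are ignored.

Write $\hat y_l=y_l/\rho_l$ and $\hat w_l=w_{\rho_l}/\rho_l$, and define
$$\sigma_l=\sin^2\vartheta(\hat y_l-u_l),\qquad\omega_l=\sigma_l\prod_{l'>l:\ \rho_{l'}=\rho_l}(1-\sigma_{l'}),\qquad\Phi_l=\rho_l\big(12+\langle u_l,\phi(\hat y_l)\rangle\big).$$
Note that $0\le\Phi_l\le24\rho_l$. For an absolute constant $A$ chosen below, let
$$F_0=\sum_l\frac{\|y_l\|^2}{2\rho_l}+\sum_\rho\frac{\|w_\rho\|^2}{2\rho}-A\sum_l\rho_l\,\psi(\hat y_l-u_l)-\Phi_1,$$
$$F_i=F_0-\sum_{l<E}\omega_l\Big[\rho_l^2\langle x_{i,l},\phi(\hat w_l)\rangle+\frac{\mathbf 1\{i\in V_l\}}{p(V_l)}\,\beta(\hat w_l-z_l)\,\Phi_{l+1}\Big].\tag{10}$$
The weighted average of $F_1,\ldots,F_N$ is
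$$F=F_0-\sum_{l<E}\omega_l\Big[\rho_l\langle z_l,\phi(\hat w_l)\rangle+\beta(\hat w_l-z_l)\,\Phi_{l+1}\Big].\tag{11}$$

### C. Key lemmas

**Lemma 5.** For a suitable $A$ and all regular data, the following hold.

(a) Each $F_i$ is $C_0$-smooth for an absolute constant $C_0$. Also $\|\nabla F_i(0)\|=1$ and $F(0)-\inf F\le C\sum_l\rho_l$.

(b) $\|\nabla F\|\ge1/100$ wherever $\|\hat y_E-u_E\|\ge1/4$.

*Proof.* (a) Fix a radius $\rho$ and a direction $v$, and use primes for derivatives along $v$. Let $v_\rho$ be the restriction of $v$ to $w_\rho$ and to the blocks $y_l,y_{l+1}$ with $\rho_l=\rho$.

Put $\vartheta_l=\vartheta(\hat y_l-u_l)$, and consider the unit vector
$$\Psi=\bigotimes_{l:\ \rho_l=\rho}(\cos\vartheta_l,\sin\vartheta_l).$$
Its squared entries form the law of independent Bernoulli variables with means $\sigma_l$. The number $\omega_l$ is the probability that $l$ is the last success, and these events are disjoint.

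Expanding the derivatives in the tensor basis built from $(\cos\vartheta_l,\sin\vartheta_l)$ and $(-\sin\vartheta_l,\cos\vartheta_l)$ gives
$$\|\Psi'\|^2=\sum_l(\vartheta_l')^2,\qquad\|\Psi''\|\le\sum_l|\vartheta_l''|+\sqrt3\sum_l(\vartheta_l')^2.$$
Both right-hand sides are at most $C\|v_\rho\|^2/\rho^2$, because $\vartheta_l$ depends only on $y_l$. By Cauchy–Schwarz, with sums over the links of radius $\rho$,
$$\sum_l\omega_l\le1,\qquad\sum_l|\omega_l'|\le2\|\Psi'\|\le\frac{C\|v_\rho\|}\rho,\qquad\sum_l|\omega_l''|\le2\|\Psi'\|^2+2\|\Psi''\|\le\frac{C\|v_\rho\|^2}{\rho^2}.\tag{12}$$

Since $\rho\ge1$ and adjacent radii are comparable, the bracket in (10) and its first two derivatives are bounded by $C\rho^2$, $C\rho\|v_\rho\|$ and $C\|v_\rho\|^2$ respectively. By (12), the links of radius $\rho$ contribute at most $C\|v_\rho\|^2$ to $|F_i''|$. Moreover $\sum_\rho\|v_\rho\|^2\le2\|v\|^2$, and $F_0$ has a block-diagonal Hessian of norm at most $C(1+A)$. This proves smoothness.

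Near the origin all $\sigma_l$ and all $\psi$-terms vanish. So $\nabla F_i(0)$ equals $-u_1$ on the block $y_1$ and zero elsewhere. The nonquadratic terms of (11) are bounded in absolute value by $C\sum_l\rho_l$, which bounds the gap.

(b) Let $l<E$ be the largest index with $\|\hat y_l-u_l\|<1/4$, and set $l=0$ if there is none.

*Case 1: $l\ge1$ and $\|\hat y_l-u_l\|\ge1/8$.* The $\psi$-term has gradient of norm at least $A$ in $y_l$. All other terms of (11) have total gradient in $y_l$ bounded by a constant independent of $A$. Indeed, the quadratic contributes at most $5/4$, and $\Phi_l$ contributes at most $5$. The factors $\omega_{l'}$ contribute at most $C$ by (12), since the brackets in (11) are at most $C\rho_{l'}$. Choose $A$ so that $\|\nabla_{y_l}F\|\ge1$.

*Case 2: $l\ge1$, $\|\hat y_l-u_l\|<1/8$ and $\|\hat w_l-z_l\|>\delta/2$.* Here $\omega_l=1$, and all other weights of the same radius vanish. Thus
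$$\nabla_{w_{\rho_l}}F=\hat w_l-D\phi(\hat w_l)^\top z_l-(\Phi_{l+1}/\rho_l)\nabla\beta(\hat w_l-z_l).$$
If $\|\hat w_l\|\ge6$, the last term vanishes and the norm is at least $6-5=1$. Otherwise this vector equals $(1+\gamma)(\hat w_l-z_l)$ for some $\gamma\ge0$, so its norm exceeds $\delta/2=1/100$.

*Case 3: all remaining points, including those with $l=0$.* Now $\Phi_{l+1}$ enters (11) with coefficient $-1$. Also $\sigma_{l+1}=0$ and $\nabla\sigma_{l+1}=0$. Hence
$$\nabla_{y_{l+1}}F=\hat y_{l+1}-D\phi(\hat y_{l+1})^\top u_{l+1}-A\nabla\psi(\hat y_{l+1}-u_{l+1}).$$
As in Case 2, its norm is at least $\min\{1,\|\hat y_{l+1}-u_{l+1}\|\}\ge1/4$. ∎

**Lemma 6.** Let $\xi_1,\ldots,\xi_k$ be independent Gaussian vectors with covariance $I_n/(4n)$ and arbitrary means. Let $\Pi$ be a function of them with at most $4^{kn}$ values, whose level sets are product sets. If $\Pi$ determines a list of at most $Q$ points, then the probability that one of them is within $\delta$ of $z=k^{-1/2}\sum_g\xi_g$ is at most $Q2^{-n}$.

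*Proof.* Let $\mathsf M(Y)$ be the essential supremum of the density of $Y$. The inequality of [23] states that independent vectors in $\mathbb R^n$ with bounded densities satisfy
$$\mathsf M(Y_1+\dots+Y_k)^{-2/n}\ge e^{-1}\sum_g\mathsf M(Y_g)^{-2/n}.$$

Condition on a level set $A_1\times\dots\times A_k$ of probability $a=\prod_ga_g>0$, where $a_g=\Pr(\xi_g\in A_g)$. The vectors remain independent, and $\mathsf M(\xi_g)\le(2n/\pi)^{n/2}/a_g$. The cited inequality and the AM–GM inequality give
$$\mathsf M(z)\le(2en/\pi)^{n/2}a^{-1/k}.$$
A ball of radius $\delta$ has volume at most $(2\pi e/n)^{n/2}\delta^n$. The conditional probability in question is therefore at most $Q(2e\delta)^na^{-1/k}$.

By concavity, the sum of $a^{1-1/k}$ over the level sets is at most $(4^{kn})^{1/k}=4^n$. The total probability is at most $Q(8e\delta)^n\le Q2^{-n}$. ∎

### D. Main proof of Theorem 2

Set $\gamma=200C_0\epsilon/L$ and $f_i(\theta)=(L\gamma^2/C_0)F_i(\theta/\gamma)$. For regular data, Lemma 5(a) and (9) give Assumption 1 when $c_1$ is small. The bound on the initial gradients uses $T\ge1/c_1$, which follows from (9). By Lemma 5(b), $\|\nabla f\|\ge2\epsilon$ unless $\|\hat y_E-u_E\|<1/4$.

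We work in the coordinates of $F$ and fix a protocol with at most $Q$ queries.

**Step 1: an idealized run.** Order the queries by slot, then by device, then by time. Keep a counter $a$, initially $1$. When device $i$ makes a query, first increase $a$ by one for as long as
$$a<E,\qquad i\in V_a,\qquad\|\hat w_a-z_a\|\le\delta.$$
Then answer the query using a truncated version of (10). In it, $\sigma_l$ and the $\psi$-term are set to zero for every $l>a$, and the $\beta$-term of link $a$ is removed. The answer involves only $u_l$ and $x_{i,l}$ for $l\le a$, and $z_l$ for $l<a$. The final output does not move the counter.

Call a query or the output *lucky* if $\|\hat y_l-u_l\|\le1/2$ for some $l>a$, using the updated counter. Near a query that is not lucky, the truncated function equals $F_i$. So the real and idealized runs agree unless the idealized run has a lucky query.

**Step 2: lucky points are rare.** While $a<l$, the idealized run does not depend on $u_l$. For a fixed $v$, the event $\|v-u_l\|\le1/2$ confines $u_l$ to a spherical cap of angle $\pi/6$, which has measure at most $e^{-3n_0/8}$. A lucky point therefore occurs with probability at most $(Q+1)Te^{-3n_0/8}$.

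**Step 3: each active link survives its window.** Let $l_m$ be the active link of $I_m$. Let $\mathcal E_m$ be the event that $a<l_m$ before $I_m$ begins and $a>l_m$ when $I_m$ ends. If the final counter exceeds $l_M$, then some $\mathcal E_m$ occurs: take the first $m$ for which $a>l_m$ at the end of $I_m$.

Fix $m$, write $l=l_m$, and condition on all randomness except the vectors $\xi_G$ of link $l$. Modify the idealized run by freezing the counter once it reaches $l$. The run up to that moment does not depend on these vectors. We may assume that the moment lies in $I_m$, since otherwise $\mathcal E_m$ cannot occur.

Let $\Pi$ be the string of bits sent by $S_m$ during $I_m^-$ in the modified run. It has three properties.

- Its length is at most $k_mn+N\le2k_mn$, by (8) and the rounding in the model. Each allocation is determined by earlier bits, so $\Pi$ takes at most $4^{k_mn}$ values.
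- The bits of a device in group $G$ depend only on $\xi_G$ and the broadcasts, and the broadcasts are determined by earlier bits of $\Pi$. Hence the level sets of $\Pi$ are product sets.
- It determines all queries made by devices in $V_l$ through the last slot of $I_m$. This is because queries precede transmissions in each slot, and the answers to these devices do not involve the $\xi_G$.

The modified and idealized runs agree until the idealized counter passes $l$. That requires one of the queries just described to satisfy $\|\hat w_l-z_l\|\le\delta$. Lemma 6 gives $\Pr(\mathcal E_m)\le Q2^{-n}$.

**Step 4: conclusion.** For large $C_1$,
$$T(N+1)e^{-0.8n}+(Q+1)Te^{-3n_0/8}+TQ2^{-n}\le0.1.$$
Thus, with probability at least $0.9$, the data are regular, the two runs agree, the final counter is below $E$, and the output is not lucky. On this event the losses satisfy Assumption 1 and $\|\nabla f(\hat\theta)\|\ge2\epsilon$. For a protocol that attains accuracy $\epsilon$, such an event has probability at most $1/3$. This is a contradiction. ∎

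## X. Proof of Theorem 3

The first bound follows by summing (6), with $K=\infty$ and $R=R^*$, over any partition. It uses only the feasibility of $R^*$.

For the second bound, discard the devices with $p_i^2/(R_i^*)^2<V/(2N)$. They contribute less than $V/2$ in total. Sort the others by the dyadic ranges of $p_i$ and $R_i^*$. Their ratios $p_i/R_i^*$ lie in $[\sqrt{V/(2N)},\sqrt V]$, so there are at most $J'=C\log^2(2/p_{\min})$ classes.

Some class $S$, of size $k$, with $p_i\in[\mu,2\mu)$ and $R_i^*\in[R_0,2R_0)$, therefore satisfies
$$V\le8J'k\mu^2/R_0^2.\tag{13}$$
It is a $(k,\mu)$-coalition.

First-order optimality of $R^*$ gives $\sum_ip_i^2b_i/(R_i^*)^3\le V$ for every $b\in\mathcal C$. Hence in each slot
$$h_{\{s\}}(S)\le8R_0^3V/\mu^2\le64J'kR_0.$$
Lemma 1 with $u=kd$, followed by (13), yields
$$\Lambda(t)\le\frac{1+64J'R_0t/d}{\mu\sqrt k}\le\frac1{\mu\sqrt k}+\frac{C(J')^{3/2}\,t}{d\sqrt V}.$$
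Together with $\Lambda(t)\le t$, this proves the claim. ∎

## XI. Proof of Theorem 4

Every $b\in\mathcal C_s$ satisfies $b_i\le b_0X_i/\ln2$. Taking $W_i=P/N_0$ shows that $R_i=b_0Y_i$ is feasible, where $Y_i=\min\{X_i,1\}$. The gain has density at most $Cx^{\nu-1}$, and $\Pr(X>x)\le\exp(-c\min\{x^\nu,x\})$.

**Upper bound in (a).** Fix a set $H$ of $N'=\lfloor N/2\rfloor$ devices, and let $k=\lceil N'\bar\kappa^{-\nu}\rceil$. Then $k$ is of order $N\bar\kappa^{-\nu}$. In each block, let $S$ consist of the $k$ weakest devices of $H$. It is a $(k,1/N)$-coalition of price $N/\sqrt k\le C\sqrt N\bar\kappa^{\nu/2}$.

By the tail bound, the minimum of $m$ independent gains has mean at most $Cm^{-1/\nu}$. Taking minima over $k$ disjoint batches of size $\lfloor N'/k\rfloor$ shows that $\mathbb E\sum_{i\in S}X_i\le Ck/\bar\kappa$.

If $\kappa\ge1$, apply Lemma 1 with $u=kd$ to each block. If $\kappa<1$, then $S=H$ in every block, and we apply the lemma to the whole horizon. In both cases,
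$$\mathbb E[\text{number of windows}]\le\frac{C\,tb_0}{d\bar\kappa}.\tag{14}$$
Multiply by the price, apply Markov's inequality, and use $\Lambda(t)\le t$. This gives $\Lambda(t)\le Ct/\Gamma$ with probability at least $0.97$.

**Lower bound in (a).** In a given block, all gains exceed $x_0=cN^{-1/\nu}$ with probability at least $3/4$. On this event $Y_i+1/\kappa\ge\max\{Y_i,c/\bar\kappa\}$, so
$$U_K(R)=\frac1{N^2b_0^2}\sum_i\frac1{Y_i(Y_i+1/\kappa)}\le\frac{C\bar\kappa^{2-\nu}}{N^2b_0^2}\sum_iY_i^{-\nu}.$$
The density bound gives $\mathbb E[Y_i^{-\nu};X_i\ge x_0]\le C\log(2N)$. Therefore, with probability at least $1/2$, the block satisfies
$$1+4d\sqrt{U_K(R)}\le C\,\Gamma\sqrt{\log(2N)}.$$
Call such a block, and its slots, *good*.

Let $m_0=\lceil C\log(Nt)\rceil$. By Hoeffding's inequality and a union bound, the following both hold with probability at least $0.94$:

- At least a quarter of the blocks are good.
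- For every device, the average of $Y_i$ over every run of at least $m_0$ consecutive blocks is at least $c$.

Assume both, and consider any window $I$. If $I^-$ contains $m_0$ complete blocks, then (5) and $\operatorname{price}(I)\ge1$ give $\operatorname{price}(I)\ge c|I|/\Gamma$. Otherwise $I$ meets at most $m_0+1$ blocks. In that case apply (6) to its largest intersection with a good block, if there is one, and use the monotonicity of the price.

In either case,
$$\operatorname{price}(I)\ge\frac{c\cdot\#\{\text{good slots in }I\}}{\Gamma\log^{3/2}(Nt)}.$$
Summing over any partition completes the proof of (a).

**Proof of (b).** We show that the hard losses can be drawn independently of the fading. If $\Gamma\le2$, use the construction of Section IX with $t$ single-slot windows. It does not depend on the trace, and (9) holds because $t\le2cT/\log T$.

Let $\Gamma>2$. Repeat the derivation of (14) with $u=kn$. With probability at least $0.9$, the horizon splits into at most
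$$M=\big\lceil Ctb_0\log T/(d\bar\kappa)\big\rceil$$
windows $I$, each with a set $S\subseteq H$ of size $k$ satisfying $h_{I^-}(S)\le kn$.

Build the chain with $M$ active links, whose common radius $\rho$ is the power of two in $[N/\sqrt k,2N/\sqrt k)$. Its total length is at most $CM\rho\le Ct\log T/\Gamma$, so (9) holds.

For each active link, let $V_l$ be the complement of $H$. Draw independent $\xi_i\sim\mathcal N(0,I_n/(4n))$ for $i\in H$, and let $\bar\xi$ be their average. Set $x_{i,l}=0$ outside $H$, and for $i\in H$ set
$$\tilde\xi_i=\xi_i-\big(1-\sqrt{k/N'}\big)\bar\xi,\qquad x_{i,l}=\frac N{\rho\sqrt k}\,\tilde\xi_i.$$
This law does not depend on the fading. We have
$$z_l=k^{-1/2}\sum_{i\in H}\tilde\xi_i=(N')^{-1/2}\sum_{i\in H}\xi_i.$$
Each $x_{i,l}$ and $z_l$ is a centered Gaussian vector with covariance at most $I_n/(4n)$, so the regularity estimate is unchanged.

It remains to check Step 3 for an arbitrary $S\subseteq H$ of size $k$. Condition also on the vectors $\tilde\xi_i$ with $i\in H\setminus S$. In each coordinate, the conditional precision matrix of $(\tilde\xi_i)_{i\in S}$ is $4n$ times
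$$I_k+\Big(\frac1k-\frac1{N'}\Big)\mathbf 1\mathbf 1^\top.$$
This matrix dominates $I_k$ and has determinant at most two. The conditional density is therefore at most $2^{n/2}$ times the density of independent Gaussians with the same means and covariance $I_n/(4n)$.

Under this conditioning, $z_l$ equals $k^{-1/2}\sum_{i\in S}\tilde\xi_i$ plus a known vector. Lemma 6 now gives $\Pr(\mathcal E_m)\le Q2^{-n/2}$, which still suffices in Step 4.

Hence, with probability at least $0.8$ over the fading, the losses and the protocol, the losses are admissible and the output is not $\epsilon$-stationary. The losses are independent of the fading, so some fixed admissible losses make the protocol fail with probability greater than $1/3$. ∎
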